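# Minimal cut-generating functions and locked cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^q$ be a nonempty closed set not containing the origin. Every maximal $S$-free set yields a minimal cut-generating function (CGF), but the converse can fail. Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick proposed two conditions on the recession cone to ensure the converse. We prove it under a single condition: the recession cone is not *locked* by $S$. This condition is also necessary if the converse is to survive the addition to $S$ of any compact set avoiding the origin. The proof rests on a characterization of the $S$-free sets represented by minimal CGFs, which answers a question of those authors. We show that one of their two conditions is insufficient as stated, and we repair it. Finally, we determine exactly when all minimal CGFs come from maximal $S$-free sets in three cases: $S$ is planar, $S$ is a finite union of closed convex sets, or $S$ is defined by one quadratic inequality.

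*Key words:* cut-generating functions; $S$-free sets; convex analysis; recession cones; quadratic constraints

*MSC:* 52A41, 90C11, 90C26

---

## 1. Introduction

Fix a nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$. For a matrix $R$ with columns $r_1,\dots,r_n\in\mathbb R^q$, let

$$X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\}.$$

A *cut-generating function* (CGF) is a function $\rho:\mathbb R^q\to\mathbb R$ such that $\sum_j\rho(r_j)x_j\ge1$ holds on $X(R,S)$, whatever $n$ and $R$ are. Their general theory is due to Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [7], whose results we quote with the numbering of their manuscript. Sublinear CGFs suffice [7, Thm. 2.3], and we consider no others.

An *$S$-free set* is a closed convex neighborhood of $0$ whose interior misses $S$. A CGF $\rho$ *represents* the $S$-free set $V=\{r:\rho(r)\le1\}$. Each $S$-free set $V$ has a smallest representation $\mu_V$. A CGF is *minimal* if no other CGF lies below it. It is *strongly minimal* if it equals $\mu_V$ for an inclusionwise maximal $S$-free set $V$.

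Strong minimality implies minimality. Our subject is the converse, which decides whether maximal $S$-free sets produce all undominated CGFs.

**1.1 Earlier work and motivating examples.** The converse is known for several sets $S$ arising in integer programming [10, 6, 2, 9, 3]; see the survey [4]. For general $S$, the reference result is the main theorem of [7]. Let $\overline S$ be the closed convex hull of $S$, let $V_\infty$ be the recession cone of $V$, and put $L=V_\infty\cap(-V_\infty)$. Theorem 5.1 of [7] asserts that if $0\in\overline S$ and $\mu_V$ is minimal, then $V$ is maximal under either of the assumptions

$$V_\infty\cap\overline S_\infty=\{0\}, \tag{H1}$$

$$\overline S=U+\overline S_\infty\ \text{ with $U$ bounded,}\qquad V_\infty\cap\overline S_\infty=L\cap\overline S_\infty. \tag{H2}$$

Question 3 of [7] asks for an exact description of the sets represented by minimal CGFs.

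Later work has treated two neighboring problems. One is whether CGFs generate all cuts [8]. The other is maximality itself. Building on [13], Muñoz, Paat and Serrano characterized maximal $S$-free sets through exposing sequences [11, Thm. 1.4], and described them for one quadratic inequality [11, 12]. These results do not say which non-maximal sets have a minimal representation, and we know of no earlier answer to Question 3.

In the next two examples, $\sigma_G$ is the support function of a compact convex set $G$. The finite sublinear functions below $\sigma_G$ are the support functions of the nonempty compact convex subsets of $G$.

**Example 1.1 (Complementarity).** This is a variant of [7, Ex. 4.5]. Let $S=\{y\in\mathbb R^2_+:y_1y_2=0\}-(1,1)$. For $t\ge1$, the CGF $t\max\{-r_1,-r_2\}$ is the support function of the segment of points $e_\theta=-t(1-\theta,\theta)$, $0\le\theta\le1$.

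At $s=(-1,k)\in S$, the inequality $e_\theta^\top s\ge1$ forces $\theta\le1/(k+1)$. A closed subsegment that defines a CGF therefore contains $e_0$, and likewise $e_1$. So the CGF is minimal for every $t\ge1$, but it is not strongly minimal when $t>1$. □

**Example 1.2 (Assumption (H2) does not suffice).** In $\mathbb R^3$, let

$$\Lambda=\{(x,y,z):x,z\ge0,\ y^2\le xz\},\qquad a=(-1,-1,-2),\qquad c=(0,0,1),$$

and let $S=\{a\}\cup(c+\Lambda)$. Then $\overline S=[a,c]+\Lambda$. Also $0\in\overline S$, because $-a=c+(1,1,1)\in S$.

The function $\rho=\max\{-y,2z\}$ is a CGF and represents $V=\{y\ge-1,\ z\le\frac12\}$. Here $L$ is the $x$-axis and

$$V_\infty\cap\Lambda=\mathbb R_+(1,0,0)=L\cap\Lambda,$$

so (H2) holds.

The function $\rho$ is the support function of the segment of points $e_\theta=(0,-\theta,2-2\theta)$, $0\le\theta\le1$. The inequality $e_\theta^\top a\ge1$ forces $\theta=1$. At $s=(k^2,k,2)\in S$, the inequality $e_\theta^\top s\ge1$ forces $\theta\le3/(k+4)$. Hence $\rho$ is minimal. Yet $V$ is strictly contained in the $S$-free set $\{y\ge-1,\ z\le1\}$. □

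Thus the second half of [7, Thm. 5.1] needs a further hypothesis. Its proof treats the projection of $\overline S_\infty$ onto $L^\perp$ as closed, and in this example it is not. Corollary 4.2 below gives a correct version. No change is needed when $\overline S_\infty$ is polyhedral.

**1.2 Introducing locked cones.** In both examples a facet of $V$ can be moved outward, while remote points of $S$ prevent it from being tilted. The following definition describes this situation using the recession cone alone.

**Definition 1.3.** A closed convex cone $K$ is *clear* if $\operatorname{int}K\ne\emptyset$ and $\operatorname{dist}(K,S)>0$. It is *locked by* $w\notin K$ if it is clear and

$$(\operatorname{int}K+\mathbb R_+w')\cap S\ne\emptyset\qquad\text{for every }w'\in(K+\mathbb R_+w)\setminus K.$$

It is *locked* if it is locked by some $w$.

A locked cone can be translated slightly without meeting $S$. It cannot be widened at all inside $K+\mathbb R_+w$ without acquiring an interior point in $S$. A clear half-space is always locked.

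**1.3 Scope of the paper.** Sections 2 to 4 make no further assumption on $S$.

- Section 2 collects the tools.
- Section 3 characterizes the sets $V$ for which $\mu_V$ is minimal (Theorem 3.2). This answers Question 3 of [7].
- Section 4 contains the main result, Theorem 4.1. If $\mu_V$ is minimal and $V_\infty$ is not locked, then $V$ is maximal. Conversely, each locked cone is the recession cone of a counterexample once a suitable compact set is added to $S$.
- Section 5 decides, without modifying $S$, whether all minimal CGFs are strongly minimal. It does so for planar sets, finite unions of closed convex sets, and sets defined by one quadratic inequality.
- Section 6 states what remains open.

## 2. Slices: definitions and first results

**2.1 Transversals and their slices.** For $G\subset\mathbb R^q$, write $G^\circ=\{r:e^\top r\le1\ \text{for all } e\in G\}$. We use three facts from [7].

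**(F1)** [7, Thm. 2.5 and Lem. 3.2] Let $\rho$ be finite and sublinear, and let $V=\{\rho\le1\}$. Then $\operatorname{int}V=\{\rho<1\}$ and $V_\infty=\{\rho\le0\}$. Moreover, $\rho$ is a CGF if and only if $\rho\ge1$ on $S$.

**(F2)** [7, Thm. 3.8]; see also [5, 15]. For each $S$-free set $V$ there is a nonempty compact convex set $V^\bullet$ with $V^\circ=[0,1]V^\bullet$ and $\mu_V=\sigma_{V^\bullet}$. A compact convex set $G$ satisfies $G^\circ=V$ if and only if $V^\bullet\subset G\subset V^\circ$.

**(F3)** [7, Thm. 4.10] If $\mu_V$ is minimal and $W\supset V$ is $S$-free, then $W_\infty=V_\infty$.

For a nonempty compact convex set $G$, define the *slices*

$$G[v,\alpha]:=\{e\in G:e^\top v\ge\alpha\},\qquad G^+(w):=\{e\in G:e^\top w>0\}.$$

If $G^+(w)$ is nonempty, it contains an extreme point of $G$. For sets $E_k$, the notation $E_k\to d$ means that they are nonempty and $\sup_{e\in E_k}\|e-d\|\to0$.

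Call $G$ a *transversal* if $G[s,1]\ne\emptyset$ for every $s\in S$. By (F1), the CGFs are the support functions of the transversals. By (F2), a minimal transversal $G$ equals $V^\bullet$ for $V=G^\circ$. By compactness, the intersection of a chain of transversals is a transversal. So every transversal contains a minimal one, by Zorn's lemma.

**Lemma 2.1.** *Let $G$ be nonempty, compact and convex.*

*(i) $G[v,\alpha]\subset G^+(w)$ if and only if $\sigma_G(v-\lambda w)<\alpha$ for some $\lambda\ge0$.*

*(ii) If $N$ is an open neighborhood of an extreme point $d$ of $G$, then $\operatorname{conv}(G\setminus N)$ is compact and does not contain $d$.*

*(iii) If $m:=\sigma_G(v)>\alpha>\beta$, then*

$$\operatorname{diam}G[v,\beta]\le\frac{m-\beta}{m-\alpha}\,\operatorname{diam}G[v,\alpha].$$

*Proof.* (i) If $\sigma_G(v-\lambda w)<\alpha$ and $e\in G[v,\alpha]$, then $\lambda e^\top w>0$. Conversely, the inclusion says that the compact convex planar set $\{(e^\top v-\alpha,-e^\top w):e\in G\}$ misses $\mathbb R^2_+$. Strict separation gives $a,b\ge0$ with $a(e^\top v-\alpha)-b\,e^\top w<0$ on $G$. By compactness we may increase $a$ slightly, so assume $a>0$. Take $\lambda=b/a$.

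(ii) The convex hull of a compact set is compact, and $d$ is not a convex combination of other points of $G$.

(iii) Let $e^*\in G$ attain $m$. The homothety with center $e^*$ and ratio $(m-\alpha)/(m-\beta)$ maps $G[v,\beta]$ into $G[v,\alpha]$. □

**2.2 Pinned rays.** Let $K$ be a clear cone and let $p\in\operatorname{int}K$. The set

$$B:=\{e\in K^\circ:e^\top p=-1\}$$

is nonempty, compact and convex. It satisfies $K^\circ=\mathbb R_+B$ and

$$K=\{\sigma_B\le0\},\qquad\operatorname{int}K=\{\sigma_B<0\},\qquad\sigma_B(v+tp)=\sigma_B(v)-t. \tag{1}$$

For $s\in S$ we have $\sigma_B(s)>0$ and $s+\sigma_B(s)p\in K$. Hence $\sigma_B(s)\ge\operatorname{dist}(K,S)/\|p\|$. We always take $p$ short enough that

$$\sigma_B\ge2\quad\text{on }S, \tag{2}$$

and we then call $B$ a *base* for $K$. It is a singleton exactly when $K$ is a half-space. Lemma 2.1(i) gives

$$v\in\operatorname{int}K+\mathbb R_+w\iff B[v,0]\subset B^+(w). \tag{3}$$

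**Definition 2.2.** For $d\in B$, the ray $\mathbb R_+d$ is *pinned* by a sequence $s_k\in S$ if $B[s_k,0]\to d$.

Equivalently, the unit vectors of the cones $\{e\in K^\circ:e^\top s_k\ge0\}$ converge uniformly to $d/\|d\|$. So the definition does not depend on the base.

**Lemma 2.3.** *Let $K$ be clear, with base $B$. If $K$ is locked by $w$, every extreme point of $B$ in $B^+(w)$ spans a pinned ray. Conversely, $K$ is locked if all points of some nonempty relatively open subset of $\operatorname{ext}B$ span pinned rays.*

*Proof.* Let $d\in\operatorname{ext}B$ and let $N$ be an open neighborhood of $d$. Since $e^\top p=-1$ on $B$, every affine function agrees on $B$ with a linear one. Lemma 2.1(ii) and strict separation therefore give a vector $v$ such that

$$d\in B^+(v)\subset B[v,0]\subset N. \tag{4}$$

If $B\subset N$, we simply take $v=-p$.

Suppose $K$ is locked by $w$ and $d\in B^+(w)$. Take $N$ so small that $N\cap B\subset B^+(w)$. By (3) and (4), $v\in(K+\mathbb R_+w)\setminus K$. Hence some $s\in S$ lies in $\operatorname{int}K+\mathbb R_+v$, and then $B[s,0]\subset B^+(v)\subset N$. Shrinking $N$ produces a pinning sequence.

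Conversely, choose $d$ and $N$ so that all extreme points in $N$ span pinned rays. Take $w=v$ from (4). If $w'\in(K+\mathbb R_+w)\setminus K$, then $\emptyset\ne B^+(w')\subset B^+(w)\subset N$. This relatively open set contains an extreme point, whose ray is pinned. So it contains $B[s,0]$ for some $s\in S$. By (3), $K$ is locked by $w$. □

For example, let $B$ be a polytope with vertices $d_1,\dots,d_m$. Then $K$ is locked if and only if there are an index $j$ and points $s_k\in S$ such that $d_j^\top s_k>0$ and $d_i^\top s_k/d_j^\top s_k\to-\infty$ for every $i\ne j$.

**Lemma 2.4 (Pinning sequences escape).** *Let $K$ be clear and not a half-space. Let $\pi$ be the orthogonal projection onto $(K\cap-K)^\perp$. If $s_k$ pins a ray, then $\|\pi s_k\|\to\infty$. All cluster points of $s_k/\|s_k\|$ and of $\pi s_k/\|\pi s_k\|$ lie in $K$.*

*Proof.* Suppose $v_k\to v$ and $B[v_k,0]\to d$. We claim that $v\in K$. Otherwise $B^+(v)$ is nonempty and relatively open in $B$. Each of its points eventually lies in $B[v_k,0]$, so $B^+(v)=\{d\}$. Convexity then gives $B=\{d\}$, which is excluded.

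Every $e\in B$ satisfies $e^\top\pi s_k=e^\top s_k$. By the claim, a cluster point $v$ of $\pi s_k$ would lie in $K$, whereas (2) gives $\sigma_B(v)\ge2$. Hence $\|\pi s_k\|\to\infty$. The last assertion follows by applying the claim to the normalized sequences. □

## 3. The sets represented by minimal CGFs

In this section $V$ is $S$-free, $G:=V^\bullet$, and $K:=V_\infty=\{\sigma_G\le0\}$.

Suppose $0\notin G$. Then $\mathbb R_+G$ is closed and equals $K^\circ$. The open set $\{\sigma_G<0\}\subset K$ is nonempty, and $K+\operatorname{int}V\subset\operatorname{int}V$ misses $S$. So in this case $K$ is clear.

**Definition 3.1.** Let $d\ne0$.

- $d$ is a *contact normal* of $V$ if $V^\circ[s_k,1]\to d$ for some sequence $s_k\in S$.
- $d$ is a *pinned normal* of $V$ if $0\notin G$, the ray $\mathbb R_+d$ is a pinned ray of $K^\circ$, and $G\cap\mathbb R_+d=\{d\}$.

**Theorem 3.2.** *Let $V$ be $S$-free. Then $\mu_V$ is minimal if and only if*

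$$V=\{r:\ d^\top r\le1\ \text{ for every contact normal and every pinned normal $d$ of $V$}\}. \tag{5}$$

Contact normals alone describe maximality (Lemma 3.3). Pinned normals thus account for the whole difference between the two notions.

**3.1 Contact normals.** From $V^\circ=[0,1]G$ we get

$$V^\circ[s,1]=\{te:\ e\in G[s,1],\ 1/(e^\top s)\le t\le1\}.$$

Consequently, for $d\ne0$,

$$V^\circ[s_k,1]\to d\iff G[s_k,1]\to d\ \text{ and }\ \mu_V(s_k)\to1. \tag{6}$$

For the forward implication, take $e_k\in G$ attaining $\mu_V(s_k)$ and note that both $e_k$ and $e_k/\mu_V(s_k)$ tend to $d$.

Let $E$ be the set of nonzero extreme points of $V^\circ$. Then $E\subset\operatorname{ext}G$ and $E^\circ=V$.

The sequences in (6) are the exposing sequences of [11], in a different normalization. The next lemma is the criterion of [11, Thm. 1.4] in our notation. We include its short proof.

**Lemma 3.3 (Muñoz, Paat and Serrano).** *Every contact normal of $V$ lies in $W^\circ$ for every $S$-free set $W\supset V$. The set $V$ is maximal if and only if every $d\in E$ is a contact normal.*

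*Proof.* The closed set $W^\circ\subset V^\circ$ is a transversal, so it meets every slice $V^\circ[s_k,1]$. This proves the first assertion. If all points of $E$ are contact normals, it follows that $W\subset E^\circ=V$.

Conversely, let $V$ be maximal and $d\in E$. Let $N$ be an open neighborhood of $d$ with $0\notin N$. The compact convex set $\operatorname{conv}(V^\circ\setminus N)$ contains $0$ but not $d$, so its polar strictly contains $V$. It is therefore not a transversal. Thus $V^\circ[s,1]\subset N$ for some $s\in S$. □

**3.2 Extreme points that are not contact normals.** Cutting off a small piece of $G$ in order to find points of $S$ is an idea from [7, §5]. The additional step here is Lemma 2.1(iii). It passes from slices at level $1$, which concern $V$, to slices at level $0$, which concern $V_\infty$.

**Lemma 3.4.** *Suppose $\mu_V$ is minimal and $d\in E$ is not a contact normal. Then $0\notin G$, and there are an open neighborhood $N$ of $d$ and a number $\delta>0$ with the following properties.*

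*(i) If $s\in S$ and $G[s,1]\subset N$, then $\mu_V(s)\ge1+\delta$.*

*(ii) For each $d'\in N\cap\operatorname{ext}G$, there are $s_k\in S$ with $G[s_k,0]\to d'$.*

*Proof.* If no pair $(N,\delta)$ satisfied (i), then (6) would make $d$ a contact normal. Fix a pair that does.

Let $d'\in N\cap\operatorname{ext}G$ and let $N'$ be an open neighborhood of $d'$. By minimality and Lemma 2.1(ii), $\operatorname{conv}(G\setminus N')$ is not a transversal. So $G[s,1]\subset N'$ for some $s\in S$. Shrinking $N'$, we obtain $s_k\in S$ with $G[s_k,1]\to d'$.

For large $k$, property (i) and Lemma 2.1(iii) give

$$\operatorname{diam}G[s_k,0]\le\frac{1+\delta}{\delta}\operatorname{diam}G[s_k,1]\longrightarrow0.$$

Since $G[s_k,0]\supset G[s_k,1]$, this proves (ii).

Finally, take $d'=d$. If $0$ belonged to $G$, it would belong to every $G[s_k,0]$, contrary to $d\ne0$. □

*Proof of Theorem 3.2.* Assume (5), and let $G'\subset G$ be a transversal. It meets every $G[s,1]$, so by (6) it contains all contact normals.

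Let $d$ be a pinned normal, with pinning sequence $s_k$, and choose $e_k\in G'[s_k,1]$. Then $e_k/\|e_k\|\to d/\|d\|$. Every cluster point of $e_k$ therefore lies in $G\cap\mathbb R_+d=\{d\}$, and so $d\in G'$.

Now (5) gives $(G')^\circ=V$, and (F2) gives $G'=G$. Hence $\mu_V$ is minimal.

Conversely, let $\mu_V$ be minimal. Both kinds of normals lie in $V^\circ$, and $E^\circ=V$. So it suffices to show that each $d\in E$ that is not a contact normal is a limit of pinned normals.

Take $N$ from Lemma 3.4, and let $U_0\subset G\cap N$ be any relatively open neighborhood of $d$ in $G$. Suppose that $U_{k-1}\subset U_0$ is relatively open in $G$ and contains an extreme point of $G$. By Lemma 3.4(ii), there is $s_k\in S$ with

$$G[s_k,0]\subset U_{k-1},\qquad\operatorname{diam}G[s_k,0]\le1/k.$$

Set $U_k=G^+(s_k)$. This set is again relatively open and contains an extreme point, so the construction continues.

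The compact sets $G[s_k,0]$ decrease to a single point $d^*\in U_0$. Since $0\notin G$ and $\mathbb R_+G=K^\circ$, the sequence $s_k$ pins $\mathbb R_+d^*$. Moreover, $d^{*\top}s_k\ge0$ for all $k$. Hence every point of $G\cap\mathbb R_+d^*$ lies in all the sets $G[s_k,0]$, and so equals $d^*$. Thus $d^*$ is a pinned normal in $U_0$. □

## 4. From minimality to maximality

We now come to the main result. Below, $T$ is a possibly empty compact set with $0\notin T$.

**Theorem 4.1.**

*(a) Let $V$ be $S$-free and let $\mu_V$ be minimal. If $V_\infty$ is not locked, then $V$ is maximal. More precisely, $V$ is not maximal if and only if there are $w\notin V_\infty$ and $\delta>0$ such that $V_\infty$ is locked by $w$ and the set*

$$V_{w,\delta}:=\operatorname{cl}(V+\mathbb R_+w)\cap(1+\delta)V$$

*is $S$-free.*

*(b) For a closed convex cone $K$, the following are equivalent.*

- *(i) $K$ is not locked.*
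- *(ii) For every $T$, every $(S\cup T)$-free set with recession cone $K$ that is represented by a minimal CGF for $S\cup T$ is a maximal $(S\cup T)$-free set.*

*Proof of (a).* If $w\notin V_\infty$, then $\mu_V(w)>0$. The set $V_{w,\delta}$ contains $V$ and the point $(1+\delta)w/\mu_V(w)\notin V$. This proves the "if" part.

Suppose $V$ is not maximal, and write $G=V^\bullet$ and $K=V_\infty$. By Lemma 3.3, some $d\in E$ is not a contact normal. Take $N$ and $\delta$ from Lemma 3.4. Since $0\notin G$, the cone $K$ is clear. By Lemma 3.4(ii), there is $w\in S$ with $G[w,0]\subset N$. Note that $w\notin K$.

Let $w'\in(K+\mathbb R_+w)\setminus K$. Then $\emptyset\ne G^+(w')\subset G^+(w)\subset N$. Apply Lemma 3.4(ii) to an extreme point in $G^+(w')$. It gives $s\in S$ with $G[s,0]\subset G^+(w')$. By Lemma 2.1(i), $s\in\operatorname{int}K+\mathbb R_+w'$. So $K$ is locked by $w$.

The interior of $\operatorname{cl}(V+\mathbb R_+w)$ is $\operatorname{int}V+\mathbb R_+w$. If $s\in S$ lies in this set, Lemma 2.1(i) gives $G[s,1]\subset G^+(w)\subset N$. Then $\mu_V(s)\ge1+\delta$ by Lemma 3.4(i), so $s$ is not interior to $(1+\delta)V$. Hence $V_{w,\delta}$ is $S$-free. □

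*Proof of (b).* Suppose (ii) fails. By (a), $K$ is locked with respect to $S\cup T$. In particular it is clear with respect to $S$. If $K$ is a half-space, it is therefore locked with respect to $S$. Otherwise, by Lemma 2.4, every pinning sequence in $S\cup T$ eventually lies in $S$. Lemma 2.3 then shows that $K$ is locked with respect to $S$.

Conversely, let $K$ be locked by $w$. Take a base $B$, with its vector $p$, and put

$$V:=B^\circ=K-p,$$

$$T:=\{u-p:\ u\in K,\ \|u\|=1,\ \text{ and $e^\top u=0$ for some $e\in B$ with $e^\top w\le0$}\}.$$

Then $V_\infty=K$ and $T$ is compact. By (1), $\sigma_B=1$ on $T$. So $0\notin T$, and $B$ is a transversal for $S\cup T$.

*Claim 1: $B$ is a minimal transversal for $S\cup T$.* Let $G\subset B$ be such a transversal, and let $d$ be an exposed point of $B$.

If $d^\top w>0$, Lemma 2.3 gives $s_k\in S$ with $B[s_k,0]\to d$. Since $G$ meets these slices, $d\in G$.

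If $d^\top w\le0$, then $B\ne\{d\}$, because $w\notin K$. Let $v$ expose $d$ and set $u=v+\sigma_B(v)p$. Then $\sigma_B(u)=0$ and $B[u,0]=\{d\}$, so $u\ne0$. After normalizing $u$, we have $u-p\in T$ and $B[u-p,1]=\{d\}$. Again $d\in G$.

A compact convex set is the closed convex hull of its exposed points, by Straszewicz's theorem [14, Thm. 18.6]. Thus $G=B$.

*Claim 2: $V$ is not a maximal $(S\cup T)$-free set.* We check that the larger set $V_{w,1}$ is $(S\cup T)$-free. By (2), its interior misses $S$. Let $u-p\in T$, with $e$ as in the definition of $T$. The inequality $e^\top r\le1$ holds on $\operatorname{cl}(V+\mathbb R_+w)$ and is tight at $u-p$. So $u-p$ is not interior to $V_{w,1}$. □

If $K$ is not a half-space, this construction can also meet the requirement $0\in\operatorname{conv}(S\cup T)$ of [7]. Indeed, $B$ then contains two linearly independent vectors, so some $v$ has $\sigma_B(v)\ge2$ and $\sigma_B(-v)\ge2$. Adding $\pm v$ to $T$ affects neither claim.

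Part (b) says in what sense the hypothesis of (a) is the best possible. Consider any condition on the pair $(V_\infty,S)$ under which minimality implies maximality, and which persists when a compact set is added to $S$. Such a condition must imply that $V_\infty$ is not locked. An example is "$0\in\overline S$ and (H1)".

We can now recover, correct and extend [7, Thm. 5.1].

**Corollary 4.2.** *Suppose $0\in\overline S$ and $\mu_V$ is a minimal CGF. Let $\pi$ be the orthogonal projection onto $L^\perp$. Let $\Delta$ be the set of limits of $\pi s_k/\|\pi s_k\|$, where $s_k\in S$ and $\|\pi s_k\|\to\infty$. Then $V_\infty$ is not locked, and so $V$ is maximal, in each of the following cases:*

*(i) (H1) holds;*

*(ii) $V_\infty\cap\Delta=\emptyset$;*

*(iii) (H2) holds and $\overline S_\infty+L$ is closed.*

*Proof.* Suppose $V_\infty$ is locked. It is not a half-space, since (2) would then separate $0$ from $\overline S$. By Lemma 2.3 there is a pinning sequence. Lemma 2.4 then gives a unit vector in $V_\infty\cap\overline S_\infty$ and a vector $u\in V_\infty\cap\Delta$. This contradicts (i) and (ii).

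Under (iii), the cone $\pi\overline S_\infty=(\overline S_\infty+L)\cap L^\perp$ is closed, and $\pi S\subset\pi U+\pi\overline S_\infty$. Hence $u=\pi v$ for some $v\in\overline S_\infty$. Then $v\in u+L\subset V_\infty$, so (H2) gives $v\in L$. Thus $u=0$, which contradicts $\|u\|=1$. □

## 5. Favourable sets

Call $S$ *favourable* if all its minimal CGFs are strongly minimal. Equivalently, every CGF is bounded below by $\mu_W$ for some maximal $S$-free set $W$.

By Theorem 4.1, all the sets $S\cup T$ are favourable if and only if no cone is locked. We now keep $S$ fixed and obtain exact answers for three classes. We begin with two ways of showing that a set is not favourable.

**Lemma 5.1.** *The set $S$ is not favourable in either of these cases:*

*(i) $0\notin\overline S$;*

*(ii) a base $B$ of a clear cone contains a minimal transversal $G$ that coincides with $B$ in a neighborhood of an extreme point $d$ of $G$.*

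*Proof.* (i) Choose $d$ with $d^\top s\ge2$ on $S$. The singleton $\{d\}$ is a minimal transversal, and its polar is not maximal.

(ii) Put $V=G^\circ$, so that $G=V^\bullet$. The set $G$ is the face of $V^\circ=[0,1]G$ on which $e^\top p=-1$. Hence $d$ is a nonzero extreme point of $V^\circ$.

Suppose $G[s_k,1]\to d$ with $s_k\in S$. For large $k$, a maximizer of $e^\top s_k$ over $G$ is a local maximizer over $B$, hence a global one. Then $\mu_V(s_k)=\sigma_B(s_k)\ge2$. By (6), $d$ is not a contact normal. By Lemma 3.3, $V$ is not maximal. □

**5.1 Planar sets.** An *asymptotic direction* of $S$ is a limit of $s_k/\|s_k\|$, where $s_k\in S$ and $\|s_k\|\to\infty$.

**Theorem 5.2.** *For $q=2$, the following are equivalent.*

*(i) $S$ is favourable.*

*(ii) No cone is locked.*

*(iii) $0\in\overline S$, and no clear cone contains an asymptotic direction of $S$.*

*Proof.* If $0\in\overline S$, no half-plane is clear. So (iii) implies (ii), by Lemmas 2.3 and 2.4. Theorem 4.1 shows that (ii) implies (i).

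Assume (i). Then $0\in\overline S$ by Lemma 5.1(i). Suppose a clear cone $K$ contains an asymptotic direction $r=\lim s_k/\|s_k\|$. Its base is a segment $B=[d,d']$ with linearly independent endpoints. From (1) and (2) we get $\sigma_B(r)=0$. So we may assume $d^\top r=0>d'^\top r$, and it follows that $B[s_k,0]\to d$.

A minimal transversal $G\subset B$ must therefore contain $d$. It is not $\{d\}$, because $0\in\overline S$. Thus $G$ coincides with $B$ near $d$, and Lemma 5.1(ii) contradicts (i). □

**5.2 Finite unions of convex sets.** This class includes disjunctive and complementarity constraints. We separate the pieces one at a time, as in [1, Lem. 5.2]. For a nonempty compact convex set $G$ and a nonempty closed convex set $C$, the minimax theorem [14, Cor. 37.3.2] gives

$$\inf_{s\in C}\sigma_G(s)=\max_{e\in G}\ \inf_{s\in C}e^\top s. \tag{7}$$

The maximum is attained by upper semicontinuity.

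**Theorem 5.3.** *Let $S=S_1\cup\dots\cup S_m$, where the $S_i$ are nonempty, closed and convex. The following are equivalent.*

*(i) $S$ is not favourable.*

*(ii) Some cone is locked.*

*(iii) There are vectors $d_1,\dots,d_m$, with $d_i^\top s\ge1$ on $S_i$, and an index $j$ with the following property: $d_j$ is a vertex of $D:=\operatorname{conv}\{d_1,\dots,d_m\}$, and it is the only $e\in D$ such that $e^\top s\ge0$ on $S_j$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii).

Assume (ii). Take a base $B$ of a locked cone and an extreme point $d$ of $B$ whose ray is pinned by $s_k$. Passing to a subsequence, we may assume that all $s_k$ lie in one $S_j$. By (7), there are $d_i\in B$ with $d_i^\top s\ge1$ on $S_i$. Any $e\in B$ that is nonnegative on $S_j$ lies in every $B[s_k,0]$, so it equals $d$. In particular $d_j=d$, and (iii) follows.

Assume (iii). Multiply all the $d_i$ by a common factor $t\ge1$, avoiding finitely many values, so that

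$$\inf_{s\in S_i}d_j^\top s\ne1\qquad(i=1,\dots,m). \tag{8}$$

Let $G\subset D$ be a minimal transversal and put $V=G^\circ$. By (7), there are $g_i\in G$ with $g_i^\top s\ge1$ on $S_i$. Necessarily $g_j=d_j$. So $d_j\in\operatorname{ext}G$ and $G\cap\mathbb R_+d_j=\{d_j\}$.

The point $d_j$ is also extreme in $V^\circ=[0,1]G$. Indeed, suppose $d_j=\frac12(t_1e_1+t_2e_2)$ with $t_1,t_2\in[0,1]$ and $e_1,e_2\in G$. Then $2d_j/(t_1+t_2)\in G$. Hence $t_1=t_2=1$ and $e_1=e_2=d_j$.

Suppose $d_j$ were a contact normal. We could take the sequence in (6) inside one $S_i$. The point $g_i$ lies in every $G[s_k,1]$, so $g_i=d_j$. Then

$$1\le\inf_{s\in S_i}d_j^\top s\le\lim\mu_V(s_k)=1,$$

contrary to (8). By Lemma 3.3, $V$ is not maximal. □

**5.3 One quadratic inequality.** A quadratic inequality violated at the origin can be normalized as

$$S=\{r:Q(r)\le0\},\qquad Q(r)=r^\top Ar+2b^\top r+1, \tag{9}$$

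with $A$ symmetric. The maximal $S$-free sets are described in [11, 12]. The next theorem says when they account for all minimal CGFs.

**Theorem 5.4.** *A nonempty set $S$ of the form (9) is favourable if and only if one of the following holds:*

*(i) $A$ is negative semidefinite and nonzero;*

*(ii) $A$ is indefinite and $b=0$;*

*(iii) $A$ is indefinite and $b\notin\operatorname{range}A$.*

When $A$ is indefinite, $\overline S=\mathbb R^q$. Assumptions (H1) and (H2) then cover only those $V$ whose recession cone is a subspace. To go further, we locate the pinned rays by a rescaling argument.

**Lemma 5.5.** *Let $A$ be indefinite, let $K$ be clear, and let $\mathbb R_+d$ be a pinned ray of $K^\circ$. Then there are $v_k\in K$ with*

$$Av_k\to-d,\qquad v_k^\top Av_k\to0.$$

*In particular, some $r$ satisfies $Ar=-d$ and $r^\top Ar=0$.*

*Proof.* By scaling, we may assume that $d$ lies in a base $B$ and that $B[s_k,0]\to d$. Put

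$$\tau_k=\sigma_B(s_k)\ge2,\qquad x_k=s_k+\tau_kp\in K,\qquad g_k=Ax_k+b.$$

*Step 1: if $d^\top v<0$, then $x_k+\tau_kv\in K$ for large $k$.* Let $c=\max\{1,\sigma_B(v)\}$. Lemma 2.1(iii) gives $B[s_k,-c\tau_k]\to d$. For large $k$, every $e$ in this slice satisfies $e^\top v<0$ and $e^\top x_k\le0$. Every other $e\in B$ satisfies $e^\top x_k<-c\tau_k$ and $e^\top v\le c$. In both cases $e^\top(x_k+\tau_kv)\le0$.

*Step 2: passing to the limit.* We have

$$Q(x_k+\tau_kv)=Q(x_k)+2\tau_kg_k^\top v+\tau_k^2\,v^\top Av.$$

Recall that $Q>0$ on $K$. Divide by $Q(x_k)+\tau_k\|g_k\|+\tau_k^2$. Along a subsequence, these polynomials in $v$ converge to

$$F(v)=\alpha+2g^\top v+\omega\,v^\top Av,\qquad\alpha,\omega\ge0,\quad\alpha+\|g\|+\omega=1.$$

By Step 1, $F\ge0$ on the half-space $\{d^\top v<0\}$. Also $F(-p)\le0$, because $x_k-\tau_kp=s_k\in S$.

The set $\{v^\top Av<0\}$ is a nonempty open symmetric cone, so it meets this half-space. Hence $\omega=0$. Then $F$ is affine, and its nonnegativity on the half-space gives $g=-\gamma d$ with $\gamma\ge0$. Now $F(-p)=\alpha-2\gamma\le0$ and $\alpha+\|g\|=1$, so $\gamma>0$.

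Consequently $\|g_k\|/\tau_k\to\infty$, and $Q(x_k)/(\tau_k\|g_k\|)$ stays bounded. We obtain

$$\|g_k\|\to\infty,\qquad\frac{g_k}{\|g_k\|}\to-\frac d{\|d\|},\qquad\frac{Q(x_k)}{\|g_k\|^2}\to0. \tag{10}$$

*Step 3: conclusion.* Let $a_k=x_k^\top Ax_k$. Since $Q(tx_k)>0$ for all $t\ge0$, we have $a_k\ge0$ and $b^\top x_k\ge-\sqrt{a_k}$. Thus $Q(x_k)\ge(\sqrt{a_k}-1)^2$, and (10) gives $a_k/\|g_k\|^2\to0$. The vectors $v_k=\|d\|\,x_k/\|g_k\|$ have the required properties.

Finally, $A$ is invertible on its range. So the orthogonal projections of the $v_k$ onto $\operatorname{range}A$ converge, and we take their limit as $r$. □

*Proof of Theorem 5.4.* If a ray $\mathbb R_+v$ misses $S$, then $v^\top Av\ge0$. We distinguish five cases, which cover all possibilities.

*Case 1: $A$ is positive semidefinite.* Then $S$ is convex, so it is not favourable by Lemma 5.1(i).

*Case 2: $A$ is negative semidefinite and nonzero.* Any cone missing $S$ lies in $\ker A$. So no cone is clear, and $S$ is favourable by Theorem 4.1.

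*Case 3: $A$ is indefinite and $b=0$.* Suppose a clear cone $K$ has a pinned ray $\mathbb R_+d$, and take $v_k$ from Lemma 5.5. For $\varepsilon,t>0$,

$$Q(tv_k+\varepsilon d)\longrightarrow Q(\varepsilon d)-2t\varepsilon\|d\|^2.$$

For each $\varepsilon$, this limit is negative when $t$ is large. Hence $\operatorname{dist}(K,S)\le\varepsilon\|d\|$ for every $\varepsilon>0$, a contradiction. By Lemma 2.3 no cone is locked, so $S$ is favourable.

*Case 4: $A$ is indefinite and $b\notin\operatorname{range}A$.* Let $\mu_V$ be minimal, let $W\supset V$ be $S$-free, and let $d$ be a pinned normal of $V$. Take $r$ from Lemma 5.5. Since $b$ is not orthogonal to $\ker A$, we may add an element of $\ker A$ to $r$ so that $b^\top r=1$. Then

$$Q(v+tr)=Q(v)+2t(1-d^\top v). \tag{11}$$

Since $d\in V^\circ$, this is positive for $v\in\operatorname{int}V$ and $t\ge0$. So $\operatorname{cl}(V+\mathbb R_+r)$ is $S$-free. By (F3), $r\in V_\infty\subset W_\infty$.

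For $v\in\operatorname{int}W$, the left side of (11) is therefore positive for all $t\ge0$. Hence $d^\top v\le1$, that is, $d\in W^\circ$. The contact normals also lie in $W^\circ$, by Lemma 3.3. Theorem 3.2 now gives $W\subset V$. Thus $S$ is favourable.

*Case 5: $A$ is indefinite and $0\ne b\in\operatorname{range}A$.* We show that $S$ is not favourable. In suitable linear coordinates $(x,y,z)$, where $z$ may be absent,

$$Q=\|x\|^2-\|y\|^2+2b_1^\top x+2b_2^\top y+1,\qquad(b_1,b_2)\ne0.$$

As in the constructions of [13], we replace $x$ by one linear form. Choose a unit vector $u$ with $b_1=\|b_1\|u$. The surjection $\Phi(x,y,z)=(u^\top x,y)$ maps $S$ onto

$$S'=\{(\xi,y):\xi^2-\|y\|^2+2\|b_1\|\xi+2b_2^\top y+1\le0\}.$$

The injective map $\Phi^\top$ sends minimal transversals for $S'$ to minimal transversals for $S$. Preimages under $\Phi$ of $S'$-free sets are $S$-free, and strict inclusions are preserved. So it suffices to treat $S=S'$. We keep the letters $Q,A,b$ for this set; now $\|A\|=1$ and $b=(\|b_1\|,b_2)$.

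Let $\Lambda=\{(\xi,y):\|y\|\le\xi\}$. Choose a unit vector $\beta$ such that $r_0=(1,\beta)$ satisfies $b^\top r_0>0$. Choose $\eta>0$ with $b^\top r_0>\eta\|r_0\|$, and put

$$K=\{v\in\Lambda:b^\top v\ge\eta\|v\|\}.$$

This closed convex cone coincides with $\Lambda$ near $r_0$, so it has nonempty interior. For $v\in K$ and $\|h\|\le\eta$,

$$Q(v+h)=Q(h)+2(b+Ah)^\top v+v^\top Av\ge Q(h).$$

The right side is positive for small $h$, so $K$ is clear.

Let $B$ be a base for $K$ and let $G\subset B$ be a minimal transversal. The recession cone $K'=(\mathbb R_+G)^\circ$ of $G^\circ$ contains $K$ and misses $S$. Its interior is thus a convex subset of $\{\xi^2>\|y\|^2\}$ that meets $\operatorname{int}\Lambda$. Hence $K'\subset\Lambda$, and polarity gives

$$B\cap\Lambda^\circ\subset G\subset B. \tag{12}$$

Let $d\in B$ lie on the extreme ray $\mathbb R_+(-1,\beta)$ of $\Lambda^\circ=-\Lambda$. Suppose $e=(-e_1,e_2)\in B$ is close to $d$. Then $(1,e_2/\|e_2\|)$ is a point of $\Lambda$ close to $r_0$, so it lies in $K$. This gives $\|e_2\|\le e_1$, that is, $e\in\Lambda^\circ$.

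The three sets in (12) therefore coincide near $d$, and $d$ is extreme in each of them. Lemma 5.1(ii) completes the proof. □

**Example 5.6 (The set $T$ cannot be omitted from Theorem 4.1(b)).** The set $S=\{x^2-y^2+z+1\le0\}\subset\mathbb R^3$ is favourable by Theorem 5.4(iii). We show that the cone $K=\{|y|\le x\le z\}$ is nevertheless locked.

For $v=(x,y,z)\in K$ and $\|h\|\le\frac14$, we have $Q(v+h)\ge Q(h)+z-x>0$. So $K$ is clear. Each vector $(1,1+\frac1k,2)$ has a positive multiple $s_k$ in $S$. These vectors tend to a relative interior point of the facet $\{y=x\}$ of $K$, so $s_k$ pins the ray normal to that facet. The base of $K$ is a triangle, and Lemma 2.3 applies. □

## 6. Conclusion and perspectives

A minimal CGF can represent a non-maximal set only if the recession cone of that set is locked. Every locked cone arises in this way after a compact enlargement of $S$. For planar sets and finite unions of closed convex sets, the existence of a locked cone already makes $S$ itself unfavourable. Example 5.6 shows that this can fail in dimension three. Two questions remain.

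*Question 1.* Theorem 3.2 and Lemma 3.3 decide minimality and maximality for each individual set $V$. For $q\ge3$ and an arbitrary fixed $S$, is there a test for favourability that involves only cones?

*Question 2.* When $S$ is a union of rational polyhedra, what is the complexity of deciding condition (iii) of Theorem 5.3?

## References

[1] G. Averkov. On maximal $S$-free sets and the Helly number for the family of $S$-convex sets. *SIAM J. Discrete Math.*, 27:1610–1624, 2013.

[2] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. *Math. Oper. Res.*, 35:704–720, 2010.

[3] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. Minimal inequalities for an infinite relaxation of integer programs. *SIAM J. Discrete Math.*, 24:158–168, 2010.

[4] A. Basu, M. Conforti, and M. Di Summa. A geometric approach to cut-generating functions. *Math. Program.*, 151:153–189, 2015.

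[5] A. Basu, G. Cornuéjols, and G. Zambelli. Convex sets and minimal sublinear functions. *J. Convex Anal.*, 18:427–432, 2011.

[6] V. Borozan and G. Cornuéjols. Minimal valid inequalities for integer constraints. *Math. Oper. Res.*, 34:538–546, 2009.

[7] M. Conforti, G. Cornuéjols, A. Daniilidis, C. Lemaréchal, and J. Malick. Cut-generating functions and $S$-free sets. *Math. Oper. Res.*, 40(2), 2015. doi:10.1287/moor.2014.0670.

[8] G. Cornuéjols, L. Wolsey, and S. Yıldız. Sufficiency of cut-generating functions. *Math. Program.*, 152:643–651, 2015.

[9] S. S. Dey and L. A. Wolsey. Constrained infinite group relaxations of MIPs. *SIAM J. Optim.*, 20:2890–2912, 2010.

[10] E. L. Johnson. Characterization of facets for multiple right-hand side choice linear programs. *Math. Program. Study*, 14:112–142, 1981.

[11] G. Muñoz, J. Paat, and F. Serrano. A characterization of maximal homogeneous-quadratic-free sets. *Math. Program.*, 2025. arXiv:2211.05185.

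[12] G. Muñoz, J. Paat, and F. Serrano. A characterization of maximal inhomogeneous-quadratic-free sets. arXiv:2605.30602, 2026.

[13] G. Muñoz and F. Serrano. Maximal quadratic-free sets. *Math. Program.*, 192:229–270, 2022.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] A. Zaffaroni. Convex radiant costarshaped sets and the least sublinear gauge. *J. Convex Anal.*, 20:307–328, 2013.
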